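# One Correlation Width Is Enough: The Sample-Size Threshold for Learning the Graph of a Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a record of a $p$-dimensional Gaussian time series must be, relative to its correlation width $W$, before its sparse conditional independence graph can be recovered. Jung's guarantee for the multitask LASSO requires order $W^2\log p$ samples, whereas the known lower bound does not involve $W$. For fixed degree, condition number and edge strength, we show that the minimax sample size is $(1+o(1))W$ exactly when $\log p=o(W)$. We then show that the excess over $W$ obeys a power law. For graphs of degree $s$ with logarithmically small edge strength, every method needs at least $W+W^{1-1/(2s+1)-o(1)}$ samples, and $W+W^{1-c/s^2}$ samples suffice when $p$ is polynomial in $W$. For $s=1$ we determine the excess up to logarithmic factors; it grows like $W^{2/3}$.

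## I. Introduction

We study graphical model selection (GMS) for a stationary Gaussian vector process. Its conditional independence graph (CIG) has one node for each scalar component. Two nodes are adjacent if the corresponding time series are dependent given all the others [2]. The task is to recover this graph from $N$ consecutive samples.

Jung [1] solved this problem without a parametric model, assuming that the autocovariance function (ACF) is effectively supported on a known interval $[-W,W]$. His sufficient sample size grows with the square of the correlation width. He contrasted this with lower bounds that do not depend on the width at all, and suggested that the discrepancy comes from estimating the spectrum at every frequency. We determine how far the dependence on the width can be improved.

*a) Existing Work:* Let $s$ be the maximum degree and $\rho$ the minimum edge strength. The guarantee in [1] requires $N\gtrsim s^3\|w\|_1^2\rho^{-2}\log p$, where $w$ is the lag window. Its bias condition forces $\|w\|_1\gtrsim W$ if all processes of width $W$ are to be covered.

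Hannak, Jung and Goertz [3] proved the necessary condition $N\gtrsim\rho^{-2}\log p$ using white processes. They matched it for $s=1$ when the process is white vector noise passed through one scalar filter and $N>2W$. Tran, Abramenko and Jung [4] analyze an approximate model in which the Fourier coefficients form blocks of $N/W$ i.i.d. vectors, and they require $N/W>3s$. Later guarantees for the inverse spectral density [5]–[8] average a growing number of Fourier coefficients within a band where the spectrum is nearly constant. To our knowledge, no existing guarantee covers $N/W\to1$, where only about one coefficient per band is available.

*b) Contribution:* Let $N^*$ be the minimax sample size for error probability $\delta$, and put
$$\ell:=\log(p/\delta),\qquad \varepsilon:=\frac{\ell}{\rho^4W}.$$
For fixed $\rho$, we prove that $N^*/W\to1$ if and only if $\ell=o(W)$. When $\rho$ and $\varepsilon$ are below suitable negative powers of $\log W$, we prove
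$$\frac{\varepsilon^{1/(2s+1)}}{\log^4W}\;\le\;\frac{N^*}{W}-1\;\le\;\varepsilon^{\gamma}\log^3W,\tag{1}$$
with $\gamma=1/3$ for $s=1$ and $\gamma=1/(4s^2+6s+3)$ for $s\ge2$. Corollary V.5 gives the precise statement. The two exponents agree for $s=1$. For $s\ge2$ they do not, and we leave the exact exponent open.

Several ingredients have precedents. Integrated spectral functionals are estimated without smoothing in [9], and covariance moments without a consistent covariance estimate in [10]. Flat-top lag windows are studied in [11], and our exhaustive neighborhood search is in the spirit of [4]. The cancellation in Appendix A is the classical vanishing property of the top double Schubert polynomial [12]. The lower bound uses rotation-invariant mixtures as in [13], circulant embedding as in [14], and the standard parity construction for hiding a conjunction of bits.

*c) Outline of the Paper:* Section II defines the process class. Sections III and IV present and analyze the selection scheme. Section V proves the lower bounds and combines the results. The longer proofs are in the appendices.

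*Notation and standard facts.* We write $[n]=\{1,\dots,n\}$ and $e(\theta)=\exp(-2\pi\sqrt{-1}\,\theta)$. Frequency integrals run over $\mathbb R/\mathbb Z$. For real sequences,
$$\hat u(\theta)=\sum_tu[t]e(\theta t),\qquad (u\star v)[m]=\sum_tu[t+m]v[t].$$
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm and the largest entry modulus. Constants $c,C>0$ may change between occurrences and depend only on the fixed parameters $s,U,k,A$ introduced below.

We use Bernstein's inequality: a trigonometric polynomial $g$ of degree $n$ satisfies $\sup|g'|\le2\pi n\sup|g|$. We also use Gaussian concentration [16]: a real $1$-Lipschitz function of a standard normal vector deviates from its mean by more than $\sqrt{2t}$ with probability at most $2e^{-t}$.

For probability laws $P,P'$, define
$$\omega=\inf_{\mathcal A}\{P(\mathcal A)+P'(\mathcal A^c)\},\quad \mathrm{aff}=\int\sqrt{dP\,dP'},\quad \mathrm{Hel}^2=2-2\,\mathrm{aff}.$$
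Then $\omega\ge\mathrm{aff}^2/2$ and $\omega\ge e^{-\mathrm{KL}}/2$, where KL is the Kullback–Leibler divergence [15, Ch. 2]. The affinity is multiplicative over products and cannot decrease under data processing. The Hellinger distance is a metric, and its square is jointly convex and at most twice the total variation distance.

## II. Problem Formulation

Let $x[n]\in\mathbb R^p$ be a zero-mean stationary Gaussian process with ACF $R[m]=\mathbb E\,x[m]x^T[0]$ and spectral density matrix (SDM)
$$S(\theta)=\sum_mR[m]e(\theta m).$$
We use the four assumptions of [1].

**Assumption 1.** $I\preceq S(\theta)\preceq UI$ for all $\theta$.

The covariance matrix of any finite record then obeys the same bounds. Put $K=S^{-1}$. Distinct nodes $r,r'$ are adjacent in the CIG exactly when $K_{rr'}\not\equiv0$ [2]. Let $\mathcal N(r)$ be the neighborhood of $r$.

**Assumption 2.** $|\mathcal N(r)|\le s$ for every $r$.

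**Assumption 3.** $\|K_{rr'}/K_{rr}\|_{L^2}\ge\rho$ whenever $r'\in\mathcal N(r)$.

The last assumption is the weighted ACF bound of [1], with the weight chosen as the indicator of $|m|>W$.

**Assumption 4.** $\sum_{|m|>W}\|R[m]\|_\infty\le\mu$.

Let $\mathcal M$ be the resulting class. We define $N^*$ as the least $N$ for which some function of $x[1],\dots,x[N]$ returns the CIG with probability at least $1-\delta$ for every process in $\mathcal M$. Throughout,
$$s\ge1,\quad p\ge s+1,\quad U\ge2,\quad 0<\rho\le1/3,\quad 0<\delta\le10^{-3}.$$

The following example shows the difficulty at $N\approx W$. Let $H$ be a random Hermitian $2\times2$ matrix with $\|H\|<1$ and a unitarily invariant law. For each fixed vector $u$, the variables $u^*Hu$ and $H_{11}\|u\|^2$ have the same distribution. Hence a single complex Gaussian vector has the same mixture law under covariance $I+H$ as under covariance $(1+H_{11})I$. One Fourier coefficient therefore cannot distinguish coherence from a common fluctuation in power. Our scheme uses the samples beyond the first $W$ to resolve this ambiguity, and our lower bound measures how many it takes.

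## III. The Selection Scheme

We estimate integrals of polynomials in the entries of $S$ directly. Write $N=W+D$.

### A. Construction of the Tapers

For a real sequence $u$ supported on $[N]$, define
$$X_{a,u}(\theta):=\sum_tu[t]x_a[t]e(\theta t).$$
Then
$$\mathbb E\,X_{a,u}(\theta)\overline{X_{b,v}(\theta)}=\sum_m(u\star v)[m]R_{ab}[m]e(\theta m).\tag{2}$$
The expectation of a product of $k$ such cross-periodograms contains one term for each of the $k!$ ways of pairing unconjugated with conjugated factors. We need only one of these terms. The next lemma cancels all the others exactly.

For $k\ge2$ and $4k\le D\le W$, put $d=\lfloor D/(4k)\rfloor$. Call $u$ *admissible* if it is supported on $[N]$ and satisfies $\|u\|_2\le1$ and $\|\hat u\|_{L^1}\le d^{-1/2}$.

**Lemma III.1.** *There are finitely many real coefficients $c_\alpha$ and admissible tapers $u_{\alpha,i},v_{\alpha,i}$, $i\in[k]$, with the following properties. For a permutation $\pi$ of $[k]$, set*
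$$\Gamma_\pi(m_1,\dots,m_k):=\sum_\alpha c_\alpha\prod_{i=1}^k(u_{\alpha,i}\star v_{\alpha,\pi(i)})[m_i].$$
*Then $\Gamma_{\rm id}=1$ on $\{-W,\dots,W\}^k$, and $\Gamma_\pi\equiv0$ for every $\pi\ne{\rm id}$. Moreover,*
$$1\le Q:=\sum_\alpha|c_\alpha|\le C(W/D)^{k(k-1)/2}\log^k(eW/D).\tag{3}$$

*Proof.* Appendix A. ∎

### B. Estimation of Spectral Moments

Let $[z]_\tau$ be the projection of $z\in\mathbb C$ onto the disc $|z|\le\tau$. We estimate
$$\Phi=\int\prod_{i=1}^kS_{a_ib_i}(\theta)\,d\theta$$
by
$$\widehat\Phi:=\sum_\alpha c_\alpha\int\prod_{i=1}^k[X_{a_i,u_{\alpha,i}}(\theta)]_\tau\,\overline{[X_{b_i,v_{\alpha,i}}(\theta)]_\tau}\,d\theta.\tag{4}$$
Clipping makes $\widehat\Phi$ a Lipschitz function of the data.

### C. Neighborhood Selection

For distinct nodes $r,r'$ and a set $T\subseteq[p]\setminus\{r,r'\}$, let
$$\Delta(r,r'\mid T):=\int\left|\det\begin{pmatrix}S_{rr'}&S_{rT}\\S_{Tr'}&S_{TT}\end{pmatrix}\right|^2d\theta.$$
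Since $\overline{S_{ab}}=S_{ba}$, this is a signed sum of $((|T|+1)!)^2$ moments $\Phi$ of degree $2|T|+2$. Replacing each moment by (4) defines $\widehat\Delta(r,r'\mid T)$.

**Algorithm 1.**

1. If $s=1$, set $\widehat{\mathcal N}(r)=\{r'\ne r:|\widehat\Delta(r,r'\mid\emptyset)|\ge\rho^2/2\}$.
2. If $s\ge2$, accept a set $T\subseteq[p]\setminus\{r\}$ with $|T|\le s$ when $|\widehat\Delta(r,r'\mid T)|<\rho^2/2$ for all $r'\notin T\cup\{r\}$. Let $\widehat{\mathcal N}(r)$ be a smallest accepted set, or $\emptyset$ if there is none.
3. Join each node $r$ to the nodes of $\widehat{\mathcal N}(r)$.

The algorithm examines $O(p^{s+2})$ triples. Its purpose is to locate the statistical threshold, and we have not optimized its running time.

## IV. Selection Consistency of the Proposed Scheme

*Deterministic Part.* The quantities $\Delta$ identify the neighborhoods with a margin of $\rho^2$.

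**Lemma IV.1.** *Consider a process in $\mathcal M$ and a set $T\not\ni r$. If $\mathcal N(r)\subseteq T$, then $\Delta(r,r'\mid T)=0$ for all $r'\notin T\cup\{r\}$. Otherwise, $\Delta(r,r'\mid T)\ge\rho^2$ for some $r'\in\mathcal N(r)\setminus T$.*

*Proof.* Let $G$ be the Schur complement of $S_{TT}$ in $S$. Then $G=(K_{T^cT^c})^{-1}\succeq I$. The determinant in the definition of $\Delta$ equals $G_{rr'}\det S_{TT}$, and $\det S_{TT}\ge1$.

Put $J=\mathcal N(r)\setminus T$ and $\beta=-K_{rJ}/K_{rr}$. Row $r$ of the identity $K_{T^cT^c}G=I$ gives $G_{rr'}=\beta G_{Jr'}$ for $r'\ne r$. This vanishes if $J$ is empty. Otherwise,
$$\int\|G_{rJ}\|_2^2=\int\|\beta G_{JJ}\|_2^2\ge\int\|\beta\|_2^2\ge|J|\rho^2,$$
so some $r'\in J$ has the required property. ∎

*Stochastic Part.* Integration over frequency makes (4) concentrate.

**Lemma IV.2.** *Consider a process in $\mathcal M$ with $\mu\le1$, and let $\tau,t\ge1$. With probability at least $1-4e^{-t}$,*
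$$|\widehat\Phi-\Phi|\le CQ\left(\mu+e^{-\tau^2/(8U)}+\tau^{2k}\sqrt{t/D}\right).$$

*Proof.* Appendix B. ∎

*Main Result.* From now on, let $k=2$ if $s=1$ and $k=2s+2$ otherwise. Put $\Lambda=\log(eW/(D\rho))$.

**Theorem IV.3.** *There are constants $C_1,C_2$, depending only on $s$ and $U$, with the following property. Suppose that $4k\le D\le W$ and*
$$C_2(W/D)^{k(k-1)/2}\Lambda^{2k}\left(\sqrt{\ell/D}+\mu\right)\le\rho^2.\tag{5}$$
*Then Algorithm 1, with $N=W+D$ and $\tau^2=C_1\Lambda$, recovers the CIG of every process in $\mathcal M$ with probability at least $1-\delta$.*

*Proof.* The algorithm uses at most $Cp^{s+2}$ moments, each of degree at most $k$. Apply Lemma IV.2 to all of them with $t=C\ell$. By (3), $Q/\rho^2\le e^{C\Lambda}$. A large $C_1$ therefore makes the clipping term an arbitrarily small multiple of $\rho^2$. A large $C_2$ then does the same for the other two terms. Thus, with probability at least $1-\delta$, every $\widehat\Delta$ is within $\rho^2/3$ of its target.

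For $s\ge2$, Lemma IV.1 shows that the accepted sets are exactly the candidates containing $\mathcal N(r)$. The smallest is $\mathcal N(r)$.

For $s=1$, the CIG is a matching, so $K$ and $S$ are block diagonal with the same blocks. Hence $\Delta(r,r'\mid\emptyset)=0$ for nonadjacent nodes. For adjacent nodes it is at least $\rho^2$, by Lemma IV.1. ∎

## V. Limits for Arbitrary Selection Schemes

### A. Reduction to One Edge

**Lemma V.1.** *There is $c_0=c_0(s)>0$ with the following property. Consider two priors on processes of a common dimension at most $s+1$ that satisfy Assumptions 1–4. Suppose that each prior has a fixed CIG and that the two CIGs differ. If the mixture laws of $N$ samples satisfy $\omega\ge e^{-c_0\ell}/64$, then $N^*>N$.*

*Proof.* Form $p'=\lfloor p/(s+1)\rfloor$ independent blocks, choosing the prior for each block by a fair coin. Fill the remaining coordinates with unit white noise. Any scheme identifies all the coins with probability at most $(1-\omega/2)^{p'}$.

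Since $\delta\le10^{-3}$, we have $\log(p'/(256\delta))\ge\max\{1,\ell-C\}\ge c_0\ell$ for a suitable $c_0$. Hence $\omega\ge4\delta/p'$, and the average error probability is at least $1-e^{-2\delta}>\delta$. ∎

A pure delay gives a first bound.

**Lemma V.2.** *For every $\mu\ge0$, we have $N^*\ge W+c_0\ell/\rho^2$.*

*Proof.* Compare the SDMs
$$\frac32I_2\qquad\text{and}\qquad\frac32\begin{pmatrix}1&\rho\,e(W\theta)\\\rho\,e(-W\theta)&1\end{pmatrix}.$$
Both satisfy the assumptions. Their records of length $W+D$ differ only in $D$ independent pairs of variables, whose correlation is $0$ or $\rho$. Thus $\mathrm{KL}=-\frac D2\log(1-\rho^2)\le D\rho^2$. Apply Lemma V.1 with $D=\lfloor c_0\ell/\rho^2\rfloor$. ∎

### B. Hiding a Link in One Frequency Band

The excess in Lemma V.2 does not grow with $W$. To obtain one that does, we place the example of Section II in many narrow frequency bands.

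Fix $A\ge1/2$ and write $\lambda=\log W$. Assume that $W$ is sufficiently large and that
$$\rho\le\lambda^{-s-1},\qquad\varepsilon\le1.\tag{6}$$
Define
$$\sigma=(\lambda\rho)^{1/s},\qquad B=\left\lfloor W\varepsilon^{1/(2s+1)}\lambda^{-5}\right\rfloor,$$
$$q=\lceil(A+10)\lambda\rceil,\qquad L=4Bq,\qquad\zeta=W^{-A-10}.$$
Since $1/W\le\varepsilon\le1$, these satisfy
$$W^{-1/4}\le\rho\le\sigma\le1/\lambda,\qquad W^{1/2}\le B\le W\lambda^{-5}.\tag{7}$$

*Filters.* For $b\in[B]$, put $\theta_b=(2b-1)/(4B)$. Let the band $F_b$ consist of the frequencies within distance $1/(4B)$ of $\pm\theta_b$. These bands have measure $1/B$ and tile the circle. Define
$$\phi(\theta)=\frac{\sin((8B+1)\pi\theta)}{(8B+1)\sin\pi\theta},\qquad h_b(\theta)=\phi(\theta-\theta_b)^q+\phi(\theta+\theta_b)^q.$$
The function $h_b$ is a real, even trigonometric polynomial of degree at most $L$. We have $|\phi|\le1$, and $|\phi|\le1/4$ at distance at least $1/(4B)$ from zero. Therefore
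$$|h_b|\le\zeta\ \text{ off the interior of }F_b,\qquad\sum_bh_b^2\le2,\qquad\int h_b^2\le2/B.\tag{8}$$
By Bernstein's inequality, $h_b\ge1/2$ on the interval $|\theta-\theta_b|\le1/(64L)$. We call this interval the *core* of the band.

*Random spectra.* Put $V=W+4L$ and $M=2V+1$. Let $\Xi[m]$, $|m|\le V$, be real $2\times2$ matrices whose entries are all independent and normal with mean zero and variance $\sigma^2/M$. Write
$$\frac1{\sqrt2}\sum_{|m|\le V}\left(\Xi[m]+\Xi[-m]^T\right)e(\theta m)=H(\theta)+H^{\rm far}(\theta),\tag{9}$$
where $H$ collects the lags $|m|\le W-3L$. The two summands are independent and Hermitian. Let $\mathcal E$ be the event $\sup_\theta\|H(\theta)\|\le1/8$.

A link is *on* when $z=1$ and *off* when $z=0$, according to
$$\Pi_1H:=H,\qquad\Pi_0H:=H_{11}I_2.$$
Let $\mathcal L_{b,z}$ be the mixture law of $W+3L$ consecutive samples of the bivariate Gaussian process with SDM $I_2+h_b\Pi_zH$, where $H$ is conditioned on $\mathcal E$.

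**Lemma V.3.** *For every $b\in[B]$,*
$$\mathrm{Hel}^2(\mathcal L_{b,0},\mathcal L_{b,1})\le\eta:=C\lambda^8\sigma^4(B/W)^2.$$

*Proof.* Appendix C. ∎

### C. Hiding an Edge Behind a Chain

We join $s+1$ nodes by $s$ links and switch each link on or off separately in each band. The end nodes have appreciable conditional dependence in a band only if all its links are on. A parity constraint hides this event from every proper subset of the links. This reduces the information per band from $\eta$ to $\eta^s$.

**Theorem V.4.** *Fix $s\ge1$ and $A\ge1/2$. Suppose that $W\ge W_0(s,A)$, that (6) holds, and that $\mu\ge W^{-A}$. Then*
$$N^*>W+\frac{W}{\log^4W}\left(\frac{\log(p/\delta)}{\rho^4W}\right)^{1/(2s+1)}.$$
*For $s=1$, the conclusion holds for every $\mu\ge0$.*

*Proof.* Appendix D. ∎

**Corollary V.5.** *Fix $s$, $U$ and $A$, and let $W\to\infty$.*

*(a) If $\rho$ is fixed and $\mu\to0$, then $N^*/W\to1$ if and only if $\ell/W\to0$.*

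*(b) Suppose that $W^{-A}\le\mu\le W^{-1/2}$, $\rho\le(\log W)^{-s-1}$ and $\varepsilon\le(\log W)^{-4k-1}$. Then (1) holds for all large $W$, with $\gamma=1/(k^2-k+1)$.*

*(c) For $s=1$, part (b) holds for all $0\le\mu\le W^{-1/2}$. Thus, up to powers of $\log W$,*
$$N^*-W\;\asymp\;W^{2/3}\,\rho^{-4/3}\,\log^{1/3}(p/\delta).$$

*Proof.* In (a), if $\ell/W\to0$, then (5) eventually holds with $D=\lfloor aW\rfloor$ for each fixed $a\in(0,1)$. Lemma V.2 gives both $N^*\ge W$ and the converse.

In (b) and (c), the lower bound is Theorem V.4. For the upper bound, note that $\mu\le\sqrt{\ell/D}$ and $\Lambda\le C\lambda$ whenever $1\le D\le W$. Hence (5) holds with $D=\lceil CW(\lambda^{4k}\varepsilon)^\gamma\rceil$. This value lies between $4k$ and $W$ for large $W$. Finally, $4k\gamma\le8/3<3$. ∎

In the setting of part (a), the requirement $W^2\log p$ of [1] can thus be replaced by $(1+o(1))W$, and the constant $1$ is optimal. Theorem V.4 shows that no excess of the form $W^{1-c}$, with $c>0$ independent of the degree, suffices once the edges may be logarithmically weak.

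## VI. Conclusion

A sparse CIG can be recovered from a record that is only slightly longer than the correlation width. The additional samples are needed to distinguish coherence from common fluctuations in power. For weak edges, their number grows as a power of $W$ whose exponent tends to one with the degree.

Two questions remain open. The first is the exact exponent for $s\ge2$. The second is the size of the excess for fixed $\rho$: our construction needs logarithmically weak edges to keep a Gaussian random spectrum bounded.

## Appendix A: Proof of Lemma III.1

Put $n=W+(k+1)d$ and $\kappa=k(k-1)/2$. Define the *cost* of a representation $g=\sum_\beta c_\beta\,u_\beta\star v_\beta$ as $\sum_\beta|c_\beta|\|u_\beta\|_2\|v_\beta\|_2$.

*Step 1: A flat lag window.* Let $f_a[m]=\min\{1,(n-|m|)_+/a\}$ and $I_a=\{n-a+1,\dots,n\}$. For $2a\le n$,
$$f_a-f_{2a}=\frac{1_{I_a}\star1_{[a]}+1_{[a]}\star1_{I_a}}{2a},$$
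which has cost $1$. For $n/2<a\le n$,
$$f_a=\frac{1_{[n]}\star1_{[n]}-1_{[n-a]}\star1_{[n-a]}}a,$$
which has cost at most $3$. Telescoping over $a=d,2d,4d,\dots$ represents $f_d$ by tapers supported on $[n]$, at cost at most $3+\log_2(n/d)$. Note that $f_d[m]=1$ for $|m|\le n-d$.

*Step 2: Polynomial lag windows.* Expanding $m^{i-1}=((t+m)-t)^{i-1}$ in the definition of $\star$ gives a representation of $m^{i-1}f_d[m]/(i-1)!$. This multiplies the cost by at most $(2n)^{i-1}$.

Let $\chi_0=d^{-1}1_{\{0,\dots,d-1\}}$, and let $\chi$ be its $k$-fold convolution. Convolve every taper with $\chi$. This convolves the lag window with $\chi\star\chi$, a probability vector supported on $|m|\le k(d-1)$. We obtain
$$g_i=\sum_\beta c_{i\beta}\,u_{i\beta}\star v_{i\beta},\qquad i\in[k].$$
On $|m|\le W+k$, the sequence $g_i$ is a polynomial of degree $i-1$ with leading coefficient $1/(i-1)!$.

*Step 3: Cancellation.* Let $(Zu)[t]=u[t+1]$. Then
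$$(Zu)\star v=u\star(Z^{-1}v)=Z(u\star v).\tag{10}$$
On tensors $\bigotimes_i(u_i\otimes v_i)$, let $Z_i$ apply $Z$ to $u_i$, and let $Z_i'$ apply $Z^{-1}$ to $v_i$. These operators commute. Define
$$\Omega:=\prod_{i<l}(Z_l'-Z_i)\ \bigotimes_{i=1}^k\Big(\sum_\beta c_{i\beta}\,u_{i\beta}\otimes v_{i\beta}\Big).$$
The coefficients and tapers of the lemma come from expanding $\Omega$ into elementary tensors. The function $\Gamma_\pi$ is the image of $\Omega$ under the linear map
$$\bigotimes_i(u_i\otimes v_i)\longmapsto\prod_i(u_i\star v_{\pi(i)})[m_i].$$
By (10), this map annihilates the range of $Z'_{\pi(i)}-Z_i$. Every $\pi\ne{\rm id}$ has an index with $\pi(i)>i$, so $\Gamma_\pi\equiv0$.

For $\pi={\rm id}$, both $Z_i$ and $Z_i'$ act as the shift in $m_i$. The Vandermonde identity gives
$$\Gamma_{\rm id}=\sum_{\varpi}\operatorname{sgn}(\varpi)\prod_i\big((Z-1)^{\varpi(i)-1}g_i\big)[m_i],$$
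where $\varpi$ ranges over the permutations of $[k]$. If all $|m_i|\le W$, a term vanishes unless $\varpi(i)\le i$ for every $i$. Only the identity remains, and its term equals $1$.

*Step 4: Normalization.* Write $Z_l'-Z_i=(Z_l'-1)-(Z_i-1)$ and expand the product. Each of the $2^\kappa$ terms contains $\kappa$ differences, of which at most $k-1$ act on any one taper.

We have $\|(Z^{\pm1}-1)\chi_0\|_1=2/d$. Hence applying $r\le k-1$ differences to $\chi*u$ gives $\chi_0*y*u$ with $\|y\|_1\le(2/d)^r$. Its $\ell_2$ norm is at most $(2/d)^r\|u\|_2$. By Cauchy–Schwarz and $\|\chi_0\|_2=d^{-1/2}$, the $L^1$ norm of its Fourier transform is at most $(2/d)^rd^{-1/2}\|u\|_2$.

Dividing by $(2/d)^r\|u\|_2$ gives the two norm conditions for admissibility. Since $\sum_i(i-1)=\kappa$,
$$Q\le2^\kappa(2/d)^\kappa(2n)^\kappa\big(3+\log_2(n/d)\big)^k.$$
This proves the upper bound in (3). The lower bound follows from $\Gamma_{\rm id}(0)=1$ and $|u\star v|\le1$.

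All tapers are supported on $\{2-k,\dots,n+kd-1\}$, which has at most $W+4kd\le N$ elements. A common translation moves them into $[N]$ without changing any $\Gamma_\pi$. ∎

## Appendix B: Proof of Lemma IV.2

*Mean without clipping.* Every transform in (4) is centered Gaussian with second absolute moment at most $U$. By Isserlis' formula, the expectation of a product of $2k$ such factors is the sum, over all pairings, of the products of the pair expectations.

First consider the pairings that join each unconjugated factor to a conjugated one. They are indexed by permutations $\pi$. By (2), their contributions at frequency $\theta$, summed over $\alpha$, are
$$\sum_{m_1,\dots,m_k}\Gamma_\pi(m_1,\dots,m_k)\prod_iR_{a_ib_{\pi(i)}}[m_i]e(\theta m_i).$$
These vanish for $\pi\ne{\rm id}$.

For $\pi={\rm id}$, truncate $R$ to $|m|\le W$. Since $|u\star v|\le1$, this changes each expectation (2) by at most $\mu$. It also changes each entry of $S$ by at most $\mu$. After truncation, the sum is exactly the product of the truncated spectra, by Lemma III.1. The identity pairing therefore contributes $\Phi$ up to an error $CQ\mu$.

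Every remaining pairing joins two unconjugated factors. For such a pair,
$$\mathbb E\,X_{a,u}(\theta)X_{a',u'}(\theta)=\int S_{aa'}(\xi)\,\hat u(\theta-\xi)\,\hat u'(\theta+\xi)\,d\xi.$$
The map $(\theta,\xi)\mapsto(\theta-\xi,\theta+\xi)$ preserves the uniform measure on the torus. So the modulus of this expectation has $\theta$-integral at most $U\|\hat u\|_{L^1}\|\hat u'\|_{L^1}\le U/d$. All other pair expectations are bounded by $U$. These pairings contribute at most $CQ/D$ in total.

*Effect of clipping.* Each factor exceeds $\tau$ in modulus with probability at most $4e^{-\tau^2/(4U)}$. By Cauchy–Schwarz and the Gaussian moment bounds, clipping changes the mean by at most $CQe^{-\tau^2/(8U)}$.

*Concentration.* For any data array $x$, Parseval's identity gives
$$\int|X_{a,u}(\theta)|\,d\theta\le\max_t|u[t]|\,\|x\|_2\le d^{-1/2}\|x\|_2.$$
Clipping is $1$-Lipschitz. Changing one factor at a time therefore shows that $\widehat\Phi$ is Lipschitz in the data with constant $2kQ\tau^{2k-1}d^{-1/2}$. The data covariance is at most $UI$. Gaussian concentration, applied to the real and imaginary parts, yields
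$$|\widehat\Phi-\mathbb E\widehat\Phi|\le CQ\tau^{2k}\sqrt{t/D}$$
with probability at least $1-4e^{-t}$. This term also absorbs $CQ/D$. ∎

## Appendix C: Proof of Lemma V.3

We show that adding $H^{\rm far}$ changes the data very little, and that it makes the two hypotheses almost identical. Put $n=W+3L$.

Let $\mathcal E'$ be the event
$$\sup_\theta\|H^{\rm far}(\theta)\|\le\sigma\lambda\sqrt{L/W}.$$
By (7), the right side is at most $1/8$. At a fixed frequency, the entries of $H$ and $H^{\rm far}$ are Gaussian with variances at most $C\sigma^2\le C\lambda^{-2}$ and $C\sigma^2L/W$, respectively. Bernstein's inequality bounds the supremum of each entry by twice its maximum on a grid of $CW$ points. Hence
$$\mathbb P(\mathcal E^c)+\mathbb P(\mathcal E'^c)\le CWe^{-c\lambda^2}\le W^{-10}.\tag{11}$$
Let $\widetilde{\mathcal L}_z$ be the mixture law of $n$ samples with SDM $I_2+h_b\Pi_z(H+H^{\rm far})$, conditioned on $\mathcal E\cap\mathcal E'$. Under this conditioning, $H$ and $H^{\rm far}$ remain independent, and the law of $H^{\rm far}$ remains symmetric.

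*Step 1: The added lags are barely observed.* Fix $H$ and $H^{\rm far}$. Let $\Sigma\succeq\frac34I$ be the covariance of the record without $H^{\rm far}$, and let $\Sigma+\Sigma'$ be its covariance with $H^{\rm far}$.

The function $h_b\Pi_zH^{\rm far}$ has only lags $|m|>W-4L$. Each such lag occurs in fewer than $7L$ blocks of $\Sigma'$. Put $Y=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Parseval's identity and (8) give
$$\|Y\|_F^2\le CL\int h_b^2\|H^{\rm far}\|^2\le C\,\frac LB\,\sigma^2\lambda^2\frac LW\le C\lambda^4\sigma^2\frac BW=o(1).$$

Write $P_Y$ for the centered normal law with covariance $I+Y$. For commuting symmetric matrices of norm less than one, Gaussian integration gives
$$\int\frac{dP_Y\,dP_{Y'}}{dP_0}=\det(I-YY')^{-1/2}.\tag{12}$$
The chi-square divergence of $\frac12(P_Y+P_{-Y})$ from $P_0$ is therefore
$$\tfrac12\det(I-Y^2)^{-1/2}+\tfrac12\det(I+Y^2)^{-1/2}-1\le C\|Y\|_F^4,$$
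because the terms of order $\|Y\|_F^2$ cancel. This divergence bounds the squared Hellinger distance. Symmetry of $H^{\rm far}$ and convexity now give
$$\mathrm{Hel}^2(\mathcal L_{b,z},\widetilde{\mathcal L}_z)\le C\lambda^8\sigma^4(B/W)^2.\tag{13}$$

*Step 2: The extended models nearly coincide.* Put $H_f=(H+H^{\rm far})(f/M)$. Consider the $M$-periodic Gaussian sequence with spectral values
$$S_f=I_2+h_b(f/M)\,\Pi_zH_f,\qquad|f|\le V.$$
Its ACF is the $M$-periodization of the ACF of the extended model. The latter is supported on $|m|\le V+L$, and $M-(n-1)>V+L$. So the two ACFs agree for $|m|<n$, and the two models have the same law on $n$ consecutive samples.

By (9), each $H_f$ is $\sqrt2$ times the Hermitian part of a discrete Fourier coefficient of $\Xi$. Thus $H_0,\dots,H_V$ are independent. The law of $H_0$ is orthogonally invariant, and the other laws are unitarily invariant. These properties persist after conditioning on
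$$\mathcal E''=\{\|H_f\|\le1/4\text{ for all }f\}.$$

Given the $H_f$, the characteristic function of one period, evaluated at a real test sequence $u$, is
$$\exp\Big(-\frac1{2M}\sum_{|f|\le V}\hat u_f^*S_f\hat u_f\Big),\qquad\hat u_f=\hat u(f/M).$$
The terms $f$ and $-f$ are equal, and $\hat u_0$ is real. By invariance, $\hat u_f^*H_f\hat u_f$ has the same law as $(H_f)_{11}\|\hat u_f\|^2$. By independence, the averaged characteristic functions for $z=0$ and $z=1$ are equal when we condition on $\mathcal E''$.

Since $\mathcal E\cap\mathcal E'\subseteq\mathcal E''$, (11) shows that $\widetilde{\mathcal L}_0$ and $\widetilde{\mathcal L}_1$ are within total variation distance $CW^{-10}$. By (7), this is smaller than the right side of (13). The triangle inequality for the Hellinger distance completes the proof. ∎

## Appendix D: Proof of Theorem V.4

Set $N=W+L$. We construct two priors, indexed by $\nu\in\{0,1\}$, on processes of dimension $s+1$.

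Independently for each band $b$, draw $(z_{b,1},\dots,z_{b,s})\in\{0,1\}^s$. For $\nu=1$, draw it uniformly among the strings with an even number of zeros. For $\nu=0$, draw it uniformly among those with an odd number of zeros. Let $H^{b,i}$ be independent copies of $H$ conditioned on $\mathcal E$, independent of the bits. Let $E_i$ be the $(s+1)\times2$ matrix that embeds $\mathbb R^2$ in coordinates $i,i+1$. Define
$$S=\frac54I+\frac1{10}\sum_{b=1}^B\sum_{i=1}^sh_b^2\,E_i\left(I_2+h_b\Pi_{z_{b,i}}H^{b,i}\right)E_i^T.\tag{14}$$
This matrix is tridiagonal and has degree at most $W$. By (8), $\frac54I\preceq S\preceq\frac74I$. Its off-diagonal entries are
$$S_{i,i+1}=\frac1{10}\sum_bz_{b,i}\,h_b^3\,H^{b,i}_{12}.\tag{15}$$

*Step 1: The two mixtures are close.* Let $y^{b,i}$ be conditionally independent Gaussian processes with SDMs $I_2+h_b\Pi_{z_{b,i}}H^{b,i}$. A process with SDM (14) is obtained by filtering each $y^{b,i}$ with $h_b/\sqrt{10}$, embedding it by $E_i$, summing, and adding independent white noise. Its first $N$ samples use $N+2L=W+3L$ samples of each $y^{b,i}$. We may reveal all of these records, since doing so can only decrease the affinity.

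Fix a band. Let $f_0,f_1$ be the densities of $\mathcal L_{b,0},\mathcal L_{b,1}$, and put
$$\bar f=\frac{f_0+f_1}2,\qquad\psi=\frac{f_1-f_0}{f_1+f_0}.$$
By Lemma V.3, $\int\psi^2\bar f\le\int(\sqrt{f_1}-\sqrt{f_0})^2\le\eta$. Averaging over a parity class shows that the $s$ records in this band have joint density $\bar f^{\otimes s}(1\pm\psi^{\otimes s})$, with the sign determined by $\nu$. The affinity of these two densities is
$$\int\bar f^{\otimes s}\sqrt{1-(\psi^{\otimes s})^2}\ge1-\eta^s.$$
The bands are independent, and $\eta=o(1)$ by (7). Hence the two mixtures satisfy
$$\omega\ge\tfrac12e^{-2t},\qquad t:=2B\eta^s=o(B).\tag{16}$$

*Step 2: The edges are strong enough.* For $a<a'$, the cofactor formula for a tridiagonal matrix gives
$$|K_{aa'}|=\frac{\det S_{<a}\,\det S_{>a'}}{\det S}\prod_{i=a}^{a'-1}|S_{i,i+1}|\ge2^{-s-1}\prod_{i=a}^{a'-1}|S_{i,i+1}|.\tag{17}$$
Here $S_{<a}$ and $S_{>a'}$ are the principal submatrices on the indicated indices.

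Consider any pair $(a,a')$, except the pair $(1,s+1)$ when $\nu=0$. Call band $b$ *good* for this pair if both of the following hold:

- $z_{b,i}=1$ for $a\le i<a'$;
- $\min_{i\in[s]}|H^{b,i}_{12}(\theta)|\ge\sigma/(12s)$ on at least half of the core.

The first condition has probability at least $2^{1-s}$. For the second, note that before conditioning, $H_{12}(\theta)$ is Gaussian with second absolute moment at least $\sigma^2/2$. Its real or imaginary part therefore has variance at least $\sigma^2/4$. Together with (11), this gives
$$\mathbb P\{|H^{b,i}_{12}(\theta)|<\sigma/(12s)\}\le1/(4s).$$
A union bound and Markov's inequality show that the second condition has probability at least $1/2$.

Thus the bands are independently good with probability at least $2^{-s}$. By the Chernoff bound, outside an event of probability $Ce^{-cB}$, every pair under consideration has at least $2^{-s-1}B$ good bands. For each pair, (8) and (15) then show that all factors in the product (17) are at least $c\sigma$ on a set of measure at least $cB/L\ge c/\lambda$. Consequently,
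$$\|K_{aa'}\|_{L^2}\ge c\,\sigma^s/\sqrt\lambda=c\sqrt\lambda\,\rho\ge2\rho.\tag{18}$$

Condition each prior on (18) holding for all its pairs. This changes each mixture by at most $Ce^{-cB}$ in total variation. Since $t=o(B)$ and $B\ge W^{1/2}$, we still have $\omega\ge e^{-2t}/4$.

Because $K_{aa}\le1$, the prior with $\nu=1$ now satisfies Assumptions 1–4 with $\mu=0$, and its CIG is complete. If $s=1$, the prior with $\nu=0$ has diagonal SDM and also satisfies the assumptions with $\mu=0$. In that case we skip Step 3.

*Step 3: One edge is removed exactly.* Let $s\ge2$ and $\nu=0$. Every band contains a link that is off. By (8) and (15), the product $g=\prod_{i=1}^sS_{i,i+1}$ satisfies $|g|\le\zeta$ at all frequencies. With $T=\{2,\dots,s\}$, put
$$\varphi:=S_{1T}S_{TT}^{-1}S_{T,s+1}=\pm\frac{g}{\det S_{TT}}.$$
Replace the zero entries $S_{1,s+1}$ and $S_{s+1,1}$ by $\varphi$ and $\bar\varphi$. The Schur complement of $S_{TT}$ becomes diagonal, so the new inverse satisfies $K_{1,s+1}\equiv0$. Since $\varphi(-\theta)=\overline{\varphi(\theta)}$, the process remains real.

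This change has norm at most $\zeta$. The eigenvalues therefore stay in $[1,2]$, and $K$ changes by at most $\zeta$. By (18), all other edges retain strength at least $\rho$.

Both $g$ and $\det S_{TT}$ have degree at most $sW$, and $1\le\det S_{TT}\le2^s$. Bernstein's inequality gives $|\varphi'|\le CW\zeta$. By Cauchy–Schwarz and Parseval's identity, the new ACF satisfies
$$\sum_{|m|>W}\|R[m]\|_\infty\le C\|\varphi'\|_{L^2}\le W^{-A}.$$
The corrected prior thus satisfies Assumptions 1–4. Its CIG is the complete graph with the edge $\{1,s+1\}$ removed.

Let $P$ and $P'$ be the laws of $N$ samples before and after the correction, for a fixed SDM. Their covariances differ by at most $\sqrt{2N}\,\zeta$ in Frobenius norm. By (12), $\int(dP)^2/dP'\le2$, and hence $P'(\mathcal A)\ge P(\mathcal A)^2/2$ for every event $\mathcal A$. Jensen's inequality extends this to the mixtures. Since $x^2/2+y\ge(x+y)^2/4$ for $x,y\in[0,1]$, the final two priors satisfy
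$$\omega\ge e^{-4t}/64.$$
This bound also holds for $s=1$, by Step 2.

*Step 4: Choice of parameters.* Using $\sigma^s=\lambda\rho$ and the definition of $B$, we obtain
$$t\le C\lambda^{8s+4}\rho^4\frac{B^{2s+1}}{W^{2s}}=\frac{C\ell}{\varepsilon}\left(\frac{\lambda^4B}{W}\right)^{2s+1}\le\frac{C\ell}{\lambda}.$$
Thus $4t\le c_0\ell$ for large $W$, and Lemma V.1 gives $N^*>W+L$. Finally, $L\ge40B\lambda\ge W\varepsilon^{1/(2s+1)}\lambda^{-4}$. ∎
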